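# Strategic ranking without rank preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic ranking, applicants pay for their scores and are rewarded by rank. Liu, Garg and Borgs proved that the equilibrium exists and is unique when there is one skill and the reward is a step function. We remove both restrictions and allow applicants' cost curves to cross arbitrarily. For step rewards, we extend their second price theorem with no smoothness assumption. For arbitrary non-decreasing rewards and regular costs, we show that equilibrium welfare and the score distribution are unique, and that welfare is Lipschitz in the reward function with an optimal constant. We also determine how much smoothness is needed. Uniqueness holds when marginal costs have modulus of continuity $o(h\log(1/h))$, and can fail at $h\log^\beta(1/h)$ for every $\beta>1$. Applications include multi-dimensional skill with nonlinear returns and an $O(N^{-1/2})$ approximation of all equilibria with $N$ applicants.

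## 1 INTRODUCTION

A school that ranks applicants compares people who are strong in different ways. A specialist may reach a moderate score more cheaply than a generalist, while the generalist reaches a high score more cheaply. Who ends up ahead then depends on the admission policy. To evaluate a policy, the school needs to know whether it determines the outcome at all.

Liu, Garg and Borgs (2022), henceforth LGB, answer this for one skill and $K$ reward levels. Their main theorem, *second price effort*, gives a unique equilibrium in which each level works just hard enough to deter the level below. The proof relies on rank preservation, which identifies the occupants of each level in advance. With several skills, LGB recover rank preservation for linear returns to effort and leave nonlinear returns for future work.

We dispense with rank preservation.

**First** (Section 2), we prove existence for every policy and extend the second price theorem to unordered applicants. Our main result, Theorem 2.3, covers arbitrary policies. If two policies differ by at most $\varepsilon$ and applicants optimize to within $\eta$, each type's attainable welfare differs by at most
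$$(2\kappa-1)\varepsilon+90\kappa^2\sqrt\eta ,$$
where $\kappa$ measures the spread of marginal costs. The constant $2\kappa-1$ and the square root are optimal. Theorem 2.4 locates the smoothness at which uniqueness breaks down.

**Second** (Section 3), we bound the loss from using only $K$ levels, and the error from replacing a finite applicant pool by a continuum.

**Third** (Section 4), we prove existence and uniqueness in LGB's multi-skill model with concave returns.

### 1.1 Related work

**Contests.** Large rank-order contests are well understood under single crossing (Hopkins and Kornienko, 2004; Olszewski and Siegel, 2016; Bodoh-Creed and Hickman, 2018). Baranski and Goel (2024) prove uniqueness of the symmetric equilibrium of finite contests with ordered marginal costs. Valvassori Bolgè (2026) optimizes over allocation rules and their equilibria with a continuum of agents.

The closest work is Olszewski and Siegel (2022). They drop single crossing, allow more general utilities than ours, and approximate large contests by a *set* of mechanisms. Their approximation strengthens when the mechanism is unique. We give conditions on costs under which payoffs and the score distribution are unique, together with a rate of approximation.

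**Assignment markets.** We view rewards as goods and scores as prices. Utility is nonlinear in the price, so the quasi-linear theory of Ekeland (2010) and Chiappori et al. (2010) does not apply. Our existence proof uses standard methods (compare Nöldeke and Samuelson, 2018). Theorem 2.2 adapts the minimal prices and ascending auctions of Demange and Gale (1985) and Demange et al. (1986), and the connected substitutes idea of Berry et al. (2013).

**Comparison principles.** Comparing masses on the set where one solution exceeds another goes back to Aleksandrov. Rankin (2020) combines this with a Harnack inequality for sufficiently smooth solutions of generated Jacobian equations. Our logarithmic estimate is in the same spirit, but needs no type density and no smoothness of the equilibrium. To our knowledge, Theorems 2.3 and 2.4 are new.

## 2 MODEL AND EQUILIBRIUM

### 2.1 Model

**Applicants.** Types $x$ lie in a Polish space $X$ and have a law $\mu$ with full support. Reaching a score of at least $v\in[0,V]$ costs $C_x(v)\in[0,\infty]$, which is jointly continuous in $(x,v)$ and non-decreasing in $v$. The cost is zero up to a continuous *baseline* $b(x)\ge0$, and then strictly increasing while finite. Applicants choose scores $v\ge b(x)$. We assume $C_x(V)>1$, so the cap $V$ never binds.

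In LGB, $x$ is a skill, and effort $e$ produces the score $xg(e)$ at cost $p(e)$. The baseline is $xg(e_0)$, where $e_0$ is the costless effort. Lower efforts are dominated.

**School.** A *policy* is a non-decreasing reward function $\lambda:[0,1]\to[0,1]$ of rank, taken to be left-continuous and continuous at $0$. A *$K$-level policy* equals $\ell_k$ on $(c_k,c_{k+1}]$, where $\ell_0<\dots<\ell_{K-1}$ and $0=c_0<\dots<c_K=1$. Level $k$ has size $n_k=c_{k+1}-c_k$.

LGB close the steps on the other side. Our convention gives the lower reward to a lone applicant who scores between two levels, as their proof presumes.

**Equilibrium.** An *outcome* is a random triple $(x,v,q)$ of type, score and rank. Here $x\sim\mu$, $q$ is uniform on $[0,1]$, and $F(v-)\le q\le F(v)$, where $F$ is the score CDF. Let $t(q)=\min\{v\ge0:F(v)\ge q\}$. Then $v=t(q)$ almost surely, because $t(q)\le v$ and both have law $F$.

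A deviation to $v'$ earns rank at most $F(v')$, and any higher score earns rank at least $F(v')$. Under every tie-breaking rule, attainable welfare is therefore
$$u(x)=\sup_{v'}\big[\lambda(F(v'))-C_x(v')\big]=\sup_{q'}\big[\lambda(q')-C_x(t(q'))\big].\tag{1}$$
The suprema agree because $F(t(q'))\ge q'$ and $t(F(v'))\le v'$. The function $u$ is continuous, with values in $[\lambda(0),1]$.

**Definition 1 (Equilibrium).** An outcome is an *$\eta$-equilibrium* if $\lambda(q)-C_x(v)\ge u(x)-\eta$ almost surely. An *equilibrium* is a $0$-equilibrium.

### 2.2 Equilibria characterization

All proofs are in the appendices.

**Proposition 2.1 (Existence).** *Every policy has an equilibrium.*

For step policies we use two conditions, both of which hold in LGB's model. Say that $x$ can be *weakened* to $z$ if there is a continuous path from $x$ to $z$ along which the cost of each score is non-decreasing, and strictly increasing while positive and finite. The population is:

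- *gapless* if any two types can be weakened to a common type, or if $b\equiv0$ and $X$ is connected;
- *diffuse* if $\mu\{x:C_x(v')=C_x(v)+r<\infty\}=0$ for all $v<v'$ and $r>0$.

Given score thresholds $\tau\in\{0\}\times[0,V]^{K-1}$, let $d_k(\tau)$ be the mass of types for which $k$ maximizes $\ell_j-C_x(\tau_j)$ over $j$. Call $\tau$ *feasible* if $d_k(\tau)\le n_k$ for all $k\ge1$.

**Theorem 2.2 (Second price effort without rank preservation).** *Let the population be gapless and diffuse, and let $\lambda$ have $K$ levels.*

1. *There is a coordinatewise least feasible vector $\tau^*$. In every equilibrium, almost every type $x$ obtains its unique best level $k$ under $\tau^*$ and scores $\max\{\tau_k^*,b(x)\}$.*
2. *Start from $\tau=0$. In each round, raise each $\tau_k$, $k\ge1$, by the least amount that makes $d_k\le n_k$ against the previous round's other thresholds. The iterates converge to $\tau^*$.*
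3. *There is a spanning tree on the levels such that, for each edge $\{j,k\}$, some type $x$ finds both levels optimal. In particular,*
$$C_x(\tau_k^*)=C_x(\tau_j^*)+\ell_k-\ell_j.\tag{2}$$

With one skill, the tree is the path $0,1,\dots,K-1$, and the indifferent types have pre-effort ranks $c_k$. In LGB's notation, $\tau_k^*=g(\tilde e_{k-1})f(c_k)$, and (2) becomes their recursion $p(\tilde e_{k-1})=p(e_{k-1}(c_k))+\ell_k-\ell_{k-1}$. Their theorem is thus a special case (Proposition 4.1 checks the hypotheses).

With infinitely many reward values, the curvature of costs matters.

**Definition 2 (Regularity).** The population is *$\kappa$-regular* if $b\equiv0$ and there is a continuous, strictly increasing $\phi$, with $\phi(0)=0$, such that every $C_x\circ\phi^{-1}$ is concave with slopes in $[1/\kappa,1]$.

Because the scale $\phi$ is free, this includes convex costs and permits any number of crossings. Suppose $C_x(v)=\int_0^v\psi(z)s_x(z)\,dz$, where $\psi$ is positive a.e. and integrable, and each $s_x$ is $L$-Lipschitz with values in $[s_-,s_+]\subset(0,\infty)$. Taking $\phi'(v)=s_+\psi(v)e^{Lv/s_-}$ shows that the population is regular with
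$$\kappa=(s_+/s_-)\,e^{LV/s_-}.\tag{3}$$

**Theorem 2.3 (Uniqueness and stability).** *Let the population be $\kappa$-regular. Let $\lambda_1,\lambda_2$ be policies with $\|\lambda_1-\lambda_2\|_\infty\le\varepsilon$. Suppose that $X$ is connected or that both policies are continuous. Then any $\eta$-equilibria of the two policies satisfy*
$$\Delta:=\|u_1-u_2\|_\infty\le(2\kappa-1)\varepsilon+90\kappa^2\sqrt\eta,$$
$$\|\phi\circ t_1-\phi\circ t_2\|_\infty\le\kappa(\Delta+\varepsilon+\eta).$$
*In particular, all equilibria of such a policy have the same $u$ and the same $F$. Neither the constant $2\kappa-1$ nor the exponent of $\eta$ can be improved.*

The proof introduces fictitious applicants with linear costs $\phi(v)/\theta$, for $\theta\in[1,\kappa]$. Consider exact equilibria. Each intermediate value $\delta>0$ of $u_1-u_2$ is also the welfare difference of a fictitious applicant, at whom that difference changes at rate at most $(\delta+\varepsilon)/\theta$. This yields $\int d\delta/(\delta+\varepsilon)\le\log\kappa$. When $\varepsilon=0$, the integral diverges at zero, which forces uniqueness.

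Smoothness cannot be dropped, even for strictly convex costs.

**Theorem 2.4 (Smoothness threshold).** *Consider populations with $b\equiv0$ whose marginal costs $C_x'$ lie in an interval $[s_-,s_+]\subset(0,\infty)$ and have a common modulus of continuity $\omega$.*

1. *If $\omega(h)=o(h\log(1/h))$ as $h\to0$, and $X$ is connected or $\lambda$ is continuous, then all equilibria have the same $u$ and $F$.*
2. *For every $\beta>1$, there are a connected population with strictly convex costs and $\omega(h)=O(h\log^\beta(1/h))$, and a smooth strictly increasing policy, that admit two equilibria with different score distributions. Every type strictly prefers the first to the second.*

In particular, Lipschitz marginal costs suffice, while no Hölder exponent below one does.

## 3 WELFARE ANALYSIS

LGB study applicant welfare $\int u\,d\mu$, societal utility $\int_0^1t$, and the school's private utility $\int_0^1t\lambda$, at a fixed capacity $\int_0^1\lambda$. Under Theorem 2.3, the policy determines all three.

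**Corollary 3.1 (Few levels suffice).** *Let the population be $\kappa$-regular and connected. For every policy and every $K$, some policy with at most $K$ levels and the same capacity changes $u$ by at most $(2\kappa-1)/K$ and $\phi\circ t$ by at most $2\kappa^2/K$. If $\phi^{-1}$ is Lipschitz, all three objectives change by $O(1/K)$.*

Now consider $N\ge2$ applicants with independent private types. Their laws $\mu_1,\dots,\mu_N$ may differ, and may be point masses. An applicant who outscores $j$ others receives $\lambda(j/(N-1))$, with ties broken uniformly at random.

**Corollary 3.2 (Finite pools).** *Let $\mu=\frac1N\sum_i\mu_i$ be $\kappa$-regular.*

1. *Suppose $\lambda\in C^2$, and put $\zeta=(\|\lambda'\|_\infty+\|\lambda''\|_\infty/8)/(N-1)$. In every Bayes–Nash equilibrium, each applicant's interim welfare is within $\zeta+90\kappa^2\sqrt{2\zeta}$ of the continuum equilibrium welfare $u$.*
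2. *If all $\mu_i$ are equal, then for any $\lambda$ all symmetric equilibria have the same interim welfare and score distribution.*

## 4 MULTI-DIMENSIONAL SKILL

In LGB's multi-skill model, a type is a vector $a$ of $m$ weighted skills. Efforts $e_i\ge0$ produce the score $\sum_ia_ig(e_i)$ at cost $p(\sum_ie_i)$. Here $g\ge0$ is continuous, concave and strictly increasing. The function $p\ge0$ is continuous and convex, and vanishes only at $e_0$.

Cost curves now cross. With $g(e)=\log(1+e)$ and $e_0=0$, type $(6,1)$ reaches low scores more cheaply than type $(5,5)$, and the reverse holds for high scores.

**Proposition 4.1.** *Let $X$ be a bounded open box in $(0,\infty)^m$, and let $\mu$ have a density. For $m=1$, it suffices that $\mu$ has no atoms.*

1. *The population is gapless and diffuse. Hence every $K$-level policy has a unique equilibrium, given by Theorem 2.2.*
2. *Suppose also that skills are bounded away from zero, $g\in C^2[0,\infty)$, and $g(0)=e_0=0$. Let $p'(e)=e^{r-1}\tilde p(e)$, where $r\ge1$ and $\tilde p$ is positive and locally Lipschitz on $[0,\infty)$. After changing only costs that exceed $1$, the population is regular. Every policy has a unique equilibrium.*

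*Uniqueness here means that almost every applicant's score, reward and total effort are determined. If $g$ is strictly concave, so is the division of effort.*

## 5 DISCUSSION

Rank preservation gives a closed form for equilibrium, but policies can be evaluated without it. For regular populations, welfare is well defined and robust to small changes in rewards, small optimization errors, and finite numbers of applicants.

Two cases remain open. Theorem 2.4 does not decide the borderline modulus $h\log(1/h)$. Also, we obtain uniqueness with positive baselines only for step policies.

## A Proofs for Section 2.2

### A.1 Proof of Proposition 2.1

Throughout, $U$ is uniform on $[0,1]$.

**Lemma A.1.** *Let $(x,v,y)$ be random, with $x\sim\mu$, $v\in[b(x),V]$ and $y\sim\lambda(U)$. Let $M$ be the support of $(v,y)$. Suppose that almost surely $y-C_x(v)$ is at least $\lambda(0)$, and at least $y'-C_x(v')$ for every $(v',y')\in M$. Then $v$ and $y$ are the scores and rewards of an equilibrium.*

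*Proof.* No two points of $M$ have $v'<v$ and $y'>y$, since applicants near $(v,y)$ would prefer $(v',y')$. So $v$ and $y$ are comonotone, and $(v,y)\sim(t(U),\lambda(U))$. Draw $q$ from the conditional law of $U$ given this pair. By left continuity, $(t(q'),\lambda(q'))\in M$ for all $q'>0$. Since $t(0)=0$, (1) gives the claim. ∎

**Step policies.** Let $\mathcal D(\tau)$ be the set of laws of $k$, over random pairs $(x,k)$ such that $x\sim\mu$ and $k$ is a best level for $x$. It is nonempty and convex. Its graph is closed, by tightness and continuity of costs. Kakutani's theorem gives $(\tau,d)$ such that $d\in\mathcal D(\tau)$ and $\tau$ maximizes $\sum_{k\ge1}\tau_k(d_k-n_k)$.

Fix $k\ge1$. If $d_k>n_k$, then $\tau_k=V$ and nobody chooses $k$, a contradiction. Hence $d_0\ge n_0>0$. If $d_k<n_k$, then $\tau_k=0$ and nobody chooses level $0$, again a contradiction. So $d=n$, and Lemma A.1 applies with $v=\max\{\tau_k,b(x)\}$ and $y=\ell_k$.

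**General policies.** Approximate $\lambda$ uniformly by step policies. The equilibrium laws of (type, score, reward) are tight, so a subsequence converges weakly. Every point in the support of the limit is a limit of support points. The inequalities of Lemma A.1 therefore pass to the limit. ∎

### A.2 Proof of Theorem 2.2

By diffuseness, almost every type has a unique best level at any given $\tau$. It follows that $d$ is continuous.

**Part 1.** Take any equilibrium. Put $\tau_0=0$ and $\tau_k=\lim_{q\downarrow c_k}t(q)$ for $k\ge1$. By (1), $u(x)=\max_k[\ell_k-C_x(\tau_k)]$. Almost every applicant in level $k$ has $v\ge\max\{\tau_k,b(x)\}$ and a finite cost $C_x(v)\le C_x(\tau_k)$. Hence $v=\max\{\tau_k,b(x)\}$ and $d(\tau)=n$. It remains to show that $\tau\le\tau'$ for every feasible $\tau'$.

Suppose $S=\{k:\tau'_k<\tau_k\}$ is nonempty, and note that $0\notin S$. Define
$$A(x)=\max_{k\in S}[\ell_k-C_x(\tau_k)]-\max_{k\notin S}[\ell_k-C_x(\tau_k)],$$
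and define $A'$ likewise from $\tau'$. Then $A'\ge A$, while
$$\mu(A'>0)\le\sum_{k\in S}n_k=\mu(A>0).$$
So the open set $\{A<0<A'\}$ is null, and hence empty. We now find a point in it. Choose $x^+$ with $A(x^+)>0$, and $x^-$ that strictly prefers level $0$ under $\tau$.

If $b\equiv0$ and $X$ is connected, the set $\{A<0\}$ has a boundary point. There $A=0$, and the best level in $S$ is strictly cheaper under $\tau'$, so $A'>0$. Nearby points of $\{A<0\}$ give the contradiction.

Otherwise, weaken $x^+$ and $x^-$ to a common type $z$. Then $z$ strictly prefers level $0$, so $A(z)<0$. Let $x^*$ be the last point with $A\ge0$ on the path from $x^+$ to $z$, and let $k\in S$ be optimal there. There are two cases.

- If $C_{x^*}(\tau_k)>0$, then $A'>0$ at $x^*$ and just after it.
- If $C_{x^*}(\tau_k)=0$, then $b(x^*)>\tau_k'$. So just after $x^*$, level $k$ pays $\ell_k$ under $\tau'$. At $x^*$, each $j\notin S$ pays at most $\ell_k$ under $\tau$, and equality requires a positive cost. After $x^*$, it therefore pays strictly less than $\ell_k$ under $\tau$, and hence under $\tau'$.

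In both cases, $A<0<A'$ just after $x^*$, a contradiction.

**Part 2.** The demand $d_k$ is non-decreasing in the other thresholds. If $\tau\le\tau^*$, then $d_k(\tau_k^*,\tau_{-k})\le n_k$. So the iterates increase and stay below $\tau^*$. Their limit is feasible by continuity, and therefore equals $\tau^*$.

**Part 3.** The sets $\{x:k\text{ is optimal for }x\}$ are closed and nonempty, and they cover the connected space $X$. Their intersection graph is therefore connected. ∎

### A.3 Proof of Theorem 2.3

Relabel scores so that $\phi$ is the identity. Put $w=u_1-u_2$, and let $\pi_i$ be the law of $(x,q)$ in outcome $i$. It is concentrated on
$$\Gamma_i=\{(x,q):\lambda_i(q)-C_x(t_i(q))\ge u_i(x)-\eta\}.$$
For $(x,q)\in\Gamma_1$, we have $u_1(x)\le\lambda_1(q)+\eta$ and $u_2(x)\ge\lambda_2(0)$. Letting $q\to0$ gives
$$\inf w\le\varepsilon+\eta.\tag{4}$$
Write $z(q)=(\lambda_1(q),\lambda_2(q))$.

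**Lemma A.2 (A shared reward).** *If $\inf w<\delta<\sup w$, there are sequences $(x_n^i,q_n^i)\in\Gamma_i$ such that $\liminf w(x_n^1)\ge\delta\ge w(x_n^2)$, and $z(q_n^1)$ and $z(q_n^2)$ have a common limit.*

*Proof.* Let $\nu$ be the law of $z(U)$, with support $Z$. Let $Z_1$ and $Z_2$ be the supports of the measures
$$\pi_1\big(w(x)>\delta,\ z(q)\in\cdot\big)\quad\text{and}\quad\pi_2\big(w(x)\le\delta,\ z(q)\in\cdot\big).$$
They are nonempty compact subsets of $Z$, with $\nu(Z_1)\ge\mu(w>\delta)$ and $\nu(Z_2)\ge\mu(w\le\delta)$. If they meet, we are done.

If they are disjoint, both inequalities are equalities and $Z=Z_1\cup Z_2$. Then $Z$ is disconnected, so the policies are not both continuous, and $X$ must be connected. The equality $\nu(Z_1)=\mu(w>\delta)$ implies that $\pi_1$-almost every applicant with $w\le\delta$ has $z(q)\in Z_2$.

Take a boundary point $x^*$ of $\{w<\delta\}$, so that $w(x^*)=\delta$. Each neighborhood of $x^*$ meets $\{w<\delta\}$ in positive measure. Hence there are $(x_n^1,q_n^1)\in\Gamma_1$ with $x_n^1\to x^*$ and $z(q_n^1)\in Z_2$. Along a subsequence, $z(q_n^1)$ converges in $Z_2$. The definition of $Z_2$ supplies the second sequence. ∎

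For $\theta\in\mathbb R$, define
$$Q_i(\theta)=\sup_q[\theta\lambda_i(q)-t_i(q)],\qquad H_\delta(\theta)=Q_1(\theta)-Q_2(\theta)-\delta\theta.$$
Each $Q_i$ is convex, with slopes in $[0,1]$. Put $\xi=\kappa\eta$.

**Lemma A.3 (Linear test applicants).** *If $\inf w<\delta<\sup w$, there are $\theta_1,\theta_2\in[1,\kappa]$ and $y_1,y_2$, with $|y_1-y_2|\le\varepsilon$, such that*
$$Q_i(\theta)\ge Q_i(\theta_i)+y_i(\theta-\theta_i)-\xi\quad\text{for all }\theta,\tag{5}$$
$$H_\delta(\theta_1)\ge-\xi,\qquad H_\delta(\theta_2)\le\xi.\tag{6}$$

*Proof.* Take $(x,q)\in\Gamma_i$, and put $v=t_i(q)$ and $y=\lambda_i(q)$. Choose $\vartheta\in[1,\kappa]$ so that $1/\vartheta$ is a supergradient of $C_x$ at $v$. Let $r=\vartheta C_x(v)-v$. By concavity, $\vartheta C_x(v')-v'\le r$ for all $v'$. Thus (1) gives
$$Q_j(\vartheta)\le\vartheta u_j(x)+r\qquad(j=1,2).$$
Membership in $\Gamma_i$ gives
$$\vartheta y-v\ge\vartheta u_i(x)+r-\xi.$$
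The line $\theta\mapsto\theta y-v$ lies below $Q_i$, so (5) holds for the pair $(\vartheta,y)$. The two displays also show that $(Q_1-Q_2)(\vartheta)$ is at least $\vartheta w(x)-\xi$ when $i=1$, and at most $\vartheta w(x)+\xi$ when $i=2$. Apply this along the sequences of Lemma A.2, and pass to subsequences on which $\vartheta$ converges. ∎

Primes now denote right derivatives. For an interval $W=[a,a']$, let
$$J(W)=\sum_{i=1}^2\big(Q_i'(a')-Q_i'(a)\big).$$
The function $H_\delta'$ varies by at most $J(W)$ on $W$. Fix $h\in(0,1]$.

**Lemma A.4 (A slow crossing).** *If $\max\{0,\inf w\}<\delta<\sup w$, there is $\theta\in[1,\kappa]$ such that $|H_\delta(\theta)|\le\xi$ and*
$$|H_\delta'|\le\delta+\varepsilon+2\xi/h+J(W)\quad\text{on }W=[\theta-2h,\theta+2h].$$

*Proof.* By (5) and convexity,
$$Q_i'(\theta_i-h)-\xi/h\le y_i\le Q_i'(\theta_i+h)+\xi/h.\tag{7}$$

*Case $|\theta_1-\theta_2|\le h$.* By (6), some $\theta$ between $\theta_1$ and $\theta_2$ has $|H_\delta(\theta)|\le\xi$. The points $\theta_i\pm h$ lie in $W$. So (7) gives $|Q_1'-Q_2'|\le\varepsilon+2\xi/h+J(W)$ on $W$.

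*Case $\theta_2-\theta_1>h$.* Divide $[\theta_1,\theta_2]$ into equal pieces with length in $[h,2h]$. Take the first piece whose right endpoint has $H_\delta\le\xi$. Its left endpoint has $H_\delta\ge-\xi$, so it contains a point $\theta$ with $|H_\delta(\theta)|\le\xi$. The mean of $H_\delta'$ on this piece is at most $2\xi/h$. Hence $H_\delta'\le2\xi/h+J(W)$ on $W$.

Since $\theta_1\le\theta\le\theta_2$, (7) gives $Q_1'(\theta+h)\ge y_1-\xi/h$ and $Q_2'(\theta-h)\le y_2+\xi/h$. Hence $H_\delta'\ge-\delta-\varepsilon-2\xi/h-J(W)$ on $W$.

*Case $\theta_1-\theta_2>h$.* Divide $[\theta_2,\theta_1]$ in the same way, and take the first piece whose right endpoint has $H_\delta\ge-\xi$. It contains a point $\theta$ with $|H_\delta(\theta)|\le\xi$, and its mean slope gives $H_\delta'\ge-2\xi/h-J(W)$ on $W$. Now (7) gives $Q_1'(\theta-h)\le y_1+\xi/h$ and $Q_2'(\theta+h)\ge y_2-\xi/h$. Hence $H_\delta'\le\varepsilon+2\xi/h+J(W)$ on $W$. ∎

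**The welfare bound.** By symmetry it suffices to bound $\sup w$. Since $|w|\le1$, we may assume $\eta\le1$ and $\sup w>\varepsilon+\eta$.

Cover $[1,\kappa]$ by cells $[a_n,a_n+h)$, where $a_n=1+nh\le\kappa$. There are at most $\kappa/h$ cells, and $\sum_nh/a_n\le h+\log\kappa$. Put $J_n=J([a_n-2h,a_n+3h])$. Telescoping gives $\sum_nJ_n\le10$.

By (4), Lemma A.4 assigns a point, and so a cell, to each $\delta\in(\varepsilon+\eta,\sup w)$. Suppose $\delta<\delta'$ are assigned points $\theta,\theta'$ in cell $n$. Then
$$(\delta'-\delta)\theta'=H_\delta(\theta')-H_{\delta'}(\theta')\le h(\delta+\varepsilon)+4\xi+hJ_n.$$
For any $\sigma>\varepsilon$, it follows that
$$\log\frac{\delta'+\sigma}{\delta+\sigma}\le\frac{\delta'-\delta}{\delta+\sigma}\le\frac h{a_n}+\frac{4\xi+hJ_n}{\sigma}.$$
This bounds the diameter of the set of values $\log(\delta+\sigma)$ assigned to cell $n$. These sets cover an interval, whose length is at most the sum of their diameters. Therefore
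$$\log\frac{\sup w+\sigma}{\varepsilon+\eta+\sigma}\le\log\kappa+h+\frac{4\kappa^2\eta/h+10h}{\sigma}.\tag{8}$$

If $\eta=0$, let $h\to0$ and then $\sigma\downarrow\varepsilon$. This gives $\sup w\le(2\kappa-1)\varepsilon$.

If $\eta>0$, take $h=\kappa\sqrt\eta$ and $\sigma=\varepsilon+15h$. The claimed bound is trivial if $\sigma>1$. Otherwise $h\le1$, $\varepsilon+\eta\le\sigma$, and the right side of (8) is at most $\log\kappa+15h/\sigma$. Since $e^s\le1+2s$ on $[0,1]$,
$$\sup w\le2\kappa\sigma(1+30h/\sigma)-\sigma\le(2\kappa-1)\varepsilon+90\kappa h.$$

**The score bound.** For almost every $q$, some $x$ has $(x,q)\in\Gamma_1$. Applying (1) to the second outcome gives
$$C_x(t_1(q))-C_x(t_2(q))\le\Delta+\varepsilon+\eta.\tag{9}$$
Slopes are at least $1/\kappa$, so $t_1(q)-t_2(q)\le\kappa(\Delta+\varepsilon+\eta)$. Symmetry and left continuity complete the bound. Neither bound used the assumption $C_x(V)>1$.

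**Optimality of $2\kappa-1$.** For $\kappa=1$, compare two constant policies. For $\kappa>1$, fix $s\in[1/\kappa,1)$, let $x$ be uniform on $[0,1]$, take $V$ large, and set
$$C_x(v)=\min\{2x,1\}\min\Big\{v,\tfrac14+\tfrac{v-1/4}{\kappa}\Big\}+(1-2x)^+sv.$$
Use two levels, with $c_1=\frac12$ and $(\ell_0,\ell_1)=(\frac14-\varepsilon,\frac12+\varepsilon)$. For small $\varepsilon\ge0$, it is an equilibrium for types $x<\frac12$ to score $\frac14+2\kappa\varepsilon$ and for the others, who are indifferent, to score $0$. Relative to $\varepsilon=0$, $u(0)$ falls by $(2s\kappa-1)\varepsilon$. Let $s\to1$.

**Optimality of the exponent.** Let $x$ be uniform on $[1,2]$, with $C_x(v)=v/x$, $V=3$ and $\lambda(q)=q$. For $s\in[0,1]$, give type $1+q$ the rank $q$ and the score $(1+s)q+q^2/2$. Its payoff from rank $q'$ is $((q-s)q'-q'^2/2)/(1+q)$. So this is an $s^2/2$-equilibrium, and $u(2)=(1-s)^2/4$ differs from its value at $s=0$ by order $s$. ∎

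### A.4 Proof of Theorem 2.4

**Part 1.** Extend each $C_x$ along its tangent beyond $V$, and set
$$\tilde C_x(v)=\frac1h\int_0^h\big[C_x(v+z)-C_x(z)\big]\,dz.$$
Then $|\tilde C-C|\le s_+h$. Every equilibrium for $C$ is thus a $2s_+h$-equilibrium for $\tilde C$, and attainable welfare changes by at most $s_+h$.

The derivative $\tilde C_x'$ lies in $[s_-,s_+]$ and is $\omega(h)/h$-Lipschitz. By (3), the smoothed population is regular with $\kappa=h^{-o(1)}$. For any two equilibria, Theorem 2.3 gives
$$\|u_1-u_2\|_\infty\le2s_+h+h^{1/2-o(1)}\longrightarrow0.$$
Inequality (9) for the original costs, and its symmetric version, then give $t_1=t_2$.

**Part 2.** Put $\gamma=\beta-1$, and fix a sufficiently small $a\in(0,e^{-\beta}]$. Define the smooth even function
$$B(\rho)=a\exp\big(-(1-\rho^2)^{-1/\gamma}\big)\quad\text{for }|\rho|<1,$$
with $B=0$ elsewhere. On $[0,1)$,
$$-B'(\rho)=(2\rho/\gamma)\,B(\rho)\log^\beta\big(a/B(\rho)\big).\tag{10}$$

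*The population.* For small $a$, $\Psi(r)=r(1+B(r))$ is an increasing bijection of $[0,1]$. Let types $r\in(0,1)$ have CDF $\Psi$. Let $\chi_r$ equal $1$ on $[0,r]$, equal $0$ on $[\Psi(r),\infty)$, and be affine in between. With $V=2$, set
$$P_r(\rho)=-\int_\rho^\infty B'\chi_r,\qquad C_r(v)=v+P_r(|2v-1|).$$
Then $C_r(0)=0$ and $C_r(2)=2$. Since $B'(0)=0$, each $C_r$ is $C^1$. For small $a$, $C_r'\in[\frac12,\frac32]$.

*Two equilibria.* Let $\lambda$ be the inverse of $\Lambda(y)=(y+y^2)/2$. On $[0,1]$, define
$$F_1(v)=\Lambda\big(v+B(2v-1)\big),\qquad F_2(v)=\Lambda(v).$$
Both are continuous CDFs. The identity $\Lambda(y')-\Lambda(y)=(y'-y)(1+y+y')/2$ shows that $|2v-1|$ has CDF $\Psi$ under $F_1$ and is uniform under $F_2$.

In outcome 1, draw $v\sim F_1$ and assign it to type $r=|2v-1|$. In outcome 2, draw $v\sim F_2$ and assign it to type $r=\Psi^{-1}(|2v-1|)$. Both outcomes have the correct type law. Ranks are $F_i(v)$.

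Scores above $1$ give negative payoffs. For $v'\le1$, write $\rho=|2v'-1|$.

- In outcome 1, type $r$ earns $B(\rho)-P_r(\rho)$. Its derivative $B'(1-\chi_r)$ is zero on $[0,r]$ and non-positive afterwards. So $\rho=r$ is optimal, and $u_1(r)\ge B(\Psi(r))>0$.
- In outcome 2, type $r$ earns $-P_r(\rho)\le0$, with equality at $\rho=\Psi(r)$. So that choice is optimal, and $u_2(r)=0$.

*The modulus.* The interval $[r,\Psi(r)]$ has length $l=rB(r)$ and lies in $[r,2r]$. The function $z\log^\beta(1/z)$ increases on $(0,e^{-\beta}]$. So on that interval, (10) gives
$$|B'|\le(4/\gamma)\,rB(r)\log^\beta(1/B(r))\le(4/\gamma)\,l\log^\beta(1/l).$$
Also $|\chi_r'|=1/l$ there, and $\chi_r'=0$ elsewhere. Over any interval of length $h\le e^{-\beta}$, the function $P_r'=B'\chi_r$ therefore changes by at most
$$\|B''\|_\infty h+(4/\gamma)\min\{h,l\}\log^\beta(1/l)\le\|B''\|_\infty h+(4/\gamma)\,h\log^\beta(1/h).$$
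This gives the required modulus for $C_r'$, uniformly in $r$.

*Strict convexity.* Since $B'\chi_r'\ge0$, we have $C_r''\ge-4\|B''\|_\infty$ almost everywhere. Relabel scores by $v=e^s-1$, for $s\in[0,\log3]$. The new costs have second derivative at least $\frac12-12\|B''\|_\infty$, which is positive for small $a$. The relabeling preserves both equilibria and the order of the modulus, and marginal costs stay between positive constants. ∎

## B Proofs for Section 3

**Proof of Corollary 3.1.** Divide the reward range into $K$ intervals of length $1/K$. On the preimage of each, replace $\lambda$ by its average, using our continuity convention at the endpoints. This preserves capacity and changes $\lambda$ by at most $1/K$. Apply Theorem 2.3 with $\eta=0$. ∎

**Proof of Corollary 3.2.** Fix a Bayes–Nash equilibrium, and let $F$ be the average of the applicants' score CDFs. Break ties with independent uniform labels $U_i$, and put
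$$q_i=F(v_i-)+U_i\big(F(v_i)-F(v_i-)\big).$$
The triple $(x_i,v_i,q_i)$ of a uniformly random applicant is an outcome for $\mu$. The CDFs $G_i$ of the $q_i$ satisfy $\sum_iG_i(q)=Nq$, and so are continuous.

At rank $q$, the fraction of opponents that $i$ beats is an average of independent Bernoulli variables with means $G_j(q)$, $j\ne i$. Its mean is within $1/(N-1)$ of $q$, and its variance is at most $1/(4(N-1))$. By Taylor's theorem, the expected reward $R_i(q)$ satisfies $|R_i-\lambda|\le\zeta$.

The function $R_i$ is non-decreasing. As in (1), the attainable welfare of $i$ is therefore $\sup_v[R_i(F(v))-C_x(v)]$. The quantity $R_i(q_i)-C_{x_i}(v_i)$ never exceeds this supremum and equals it in expectation, so they are equal almost surely.

The outcome is thus a $2\zeta$-equilibrium, and its attainable welfare is within $\zeta$ of each applicant's interim welfare. Theorem 2.3 gives part 1.

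In the symmetric case, $G_i(q)=q$. Every $R_i$ is then the Bernstein polynomial of $\lambda$ of degree $N-1$, which is a continuous policy. The outcome is an exact equilibrium for that policy, so Theorem 2.3 gives part 2. ∎

## C Proofs for Section 4

**Proof of Proposition 4.1.** The best score obtainable from total effort $E$ is
$$G_a(E)=\max\Big\{\sum_ia_ig(\sigma_iE):\sigma\ge0,\ \sum_i\sigma_i=1\Big\}.$$
This function is jointly continuous, concave and strictly increasing in $E$, and homogeneous of degree one in $a$. The baseline is $b(a)=G_a(e_0)$. Above it, $C_a=p\circ G_a^{-1}$, with infinite cost at unattainable scores. For large $V$, these costs satisfy the assumptions of Section 2.1. They are convex, and $C_{\rho a}(v)=C_a(v/\rho)$.

**Part 1.** Given two types, choose a type in the open box that is strictly smaller than both in every coordinate. The straight segments to it are weakenings, so the population is gapless.

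For $v<v'$, consider
$$\rho\longmapsto C_a(v'/\rho)-C_a(v/\rho).\tag{11}$$
As $\rho$ grows, the interval $[v/\rho,v'/\rho]$ shortens and the mean slope of $C_a$ on it weakly falls. So (11) is strictly decreasing wherever it is positive and finite. Each ray from the origin thus contains at most one type with a given positive cost difference. Polar coordinates, or atomlessness when $m=1$, give diffuseness.

**Part 2.** Choose $\bar E$ with $p(\bar E)>1$, and replace $g$ by its tangent beyond $\bar E$. This changes only costs above $p(\bar E)$ and keeps them above it, so equilibria are unaffected.

Now $G_a$ is concave, and is a maximum of functions with uniformly Lipschitz derivatives. It is therefore also semiconvex, so $G_a'$ exists and is Lipschitz, uniformly in $a$. This derivative lies between positive constants.

Write $E_a=G_a^{-1}$. Both $E_a'(v)$ and $E_a(v)/v=\int_0^1E_a'(sv)\,ds$ are then uniformly Lipschitz and lie between positive constants. Since
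$$C_a'(v)=v^{r-1}\cdot\big(E_a(v)/v\big)^{r-1}\,\tilde p(E_a(v))\,E_a'(v),$$
criterion (3) applies with $\psi(v)=v^{r-1}$. By Theorem 2.3, $u$ and $F$ are unique.

Fix this $F$. By strict monotonicity of (11), if $\rho<\rho'$, every optimal score of $\rho a$ is at most every optimal score of $\rho'a$. So only countably many types on each ray have more than one optimal score. Almost every applicant's score $v$ is therefore determined, as are the reward $u(a)+C_a(v)$ and the total effort $G_a^{-1}(v)$.

In both parts, strict concavity of $g$ makes the optimal division of total effort unique. ∎
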